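# On Approximation by Normalized Neural Networks with Fixed and with Optimized Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uniform approximation on $[0,1]$ by quotients of two one-hidden-layer networks with exponential activation and unrestricted real coefficients. Normalized Gaussian and logistic networks with a common weight and arbitrary nodes are of this form. We prove that, for large $n$, any $n$ distinct weights prescribed in an interval of length $n^{2-\delta}$ approximate each continuous function $f$ as well as $n^{1-\delta}$ weights optimized for $f$. The only extra error is $C\omega(f,n^{-A})$, where $A$ is as large as we please. The exponent $2-\delta$ cannot be replaced by $2$. We also prove an inverse theorem for networks in which every parameter is free. Consequently, for each Hölder continuous function, such fixed weights, optimized weights and ordinary rational functions all give the same order of approximation. For prescribed weights of unrestricted size, this remains true up to order one, and in general no further.

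**Key Words:** Normalized neural networks, fixed weights, inverse theorem, Müntz rational functions, exponential sums.

**AMS Subject Classifications:** 41A20, 41A25, 41A27, 41A30

## 1 Introduction

A feed-forward neural network with one input and one hidden layer is a sum $\sum_k c_k\varphi(w_kx+\theta_k)$. In constructive approximation, the weights $w_k$ and thresholds $\theta_k$ are usually fixed in advance, and the network is divided by a second one of the same form. For example, Li [8] considered the operators

$$
\frac{\sum_k f(x_k)\varphi(w(x-x_k))}{\sum_k \varphi(w(x-x_k))}, \tag{1.1}
$$

where $\varphi$ is piecewise linear, the nodes have constant step $h$, and $w=1/h$. Yu, Qian and Li [17] showed that these operators satisfy a first order estimate whenever they are defined. With one exception, the function $f(x)=x$ rules out a second order estimate. They asked for inverse results and for results on other nodes.

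Behind these questions lies a more basic one: how much is lost, for a given function, by fixing the hidden layer instead of optimizing it? We answer this for the exponential activation.

For a finite set $\Lambda\subset\mathbb R$ of weights, let $V(\Lambda)$ be the real span of the functions $e^{\lambda x}$, $\lambda\in\Lambda$. With $\|\cdot\|$ the norm of $C[0,1]$, put

$$
E_\Lambda(f):=\inf\Big\{\Big\|f-\frac PQ\Big\|:\ P,Q\in V(\Lambda),\ Q>0\text{ on }[0,1]\Big\},\qquad
E_n(f):=\inf_{\sharp\Lambda=n}E_\Lambda(f).
$$

These are the errors for fixed and for optimized weights. The coefficients of both $P$ and $Q$ may depend on $f$ and may have either sign.

This setting covers (1.1), with free coefficients in both sums and any $n$ distinct nodes, for two standard activations.

- For $\varphi(t)=e^{-t^2}$, cancelling $e^{-w^2x^2}$ gives $\Lambda=\{2w^2x_k\}$.
- For $\varphi(t)=1/(1+e^{-t})$, partial fractions in $e^{wx}$ give $\Lambda=\{0,w,\dots,(n-1)w\}$.

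Let $R_k(f)$ be the error of best approximation by ordinary rational functions of degree at most $k$. Since $(e^{wx}-1)/w\to x$ as $w\to0$, we have

$$
E_n(f)\le R_{n-1}(f). \tag{1.2}
$$

In the variable $e^x$, the quotients $P/Q$ are Müntz rational functions. Somorjai [14] and Bak and Newman [2] proved density theorems for them, and Bak [1] obtained a first order rate under a gap condition. Zhou [18] disproved a conjectured rate for general Markov systems.

For unnormalized ReLU$^k$ networks, Liu, Mao and Xu [9] showed that well distributed fixed weights attain the worst-case $L^2$ rates of optimized weights on Sobolev balls, in a range of smoothness. Inverse theorems for such fixed weights appear in [10]. Telgarsky [15] compared ReLU networks with rational functions. Our estimates concern each individual function, cover all orders, and do not require the weights to be well distributed.

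We establish the following facts. Here $\omega$ is the modulus of continuity, and $C$ denotes absolute constants throughout.

(1) Optimized weights gain little over rational functions. For $m\ge1$, $d\ge2$ and $k\ge Cmd^2$,

$$
R_k(f)\le E_m(f)+C\omega(f,2^{-d})
$$

(Theorem 3.1). No bound on any parameter of the network is assumed.

(2) Fixed weights lose little against optimized ones. Let $0<\delta<1$, $A\ge1$ and $n\ge n_0(\delta,A)$. If $\sharp\Lambda=n$, $\operatorname{diam}\Lambda\le n^{2-\delta}$ and $m\le n^{1-\delta}$, then

$$
E_\Lambda(f)\le E_m(f)+C\omega(f,n^{-A}) \tag{1.3}
$$

for every $f\in C[0,1]$. This is our main result (Theorem 4.1).

(3) For every set $\Lambda$ of $n$ weights, of any size, $E_\Lambda(f)\le Cn^{-1}\sum_{k<n}R_k(f)$ (Theorem 4.2).

For a Hölder continuous function, the order of approximation is therefore the same for all sequences of weight sets of diameter $O(n^\gamma)$ with $\gamma<2$. It equals the order of rational approximation (Corollary 4.1), for which a direct and inverse theory is available [12]. For Gaussian and logistic networks, this applies to arbitrary distinct nodes in $[0,1]$ whenever $0<w\le n^{1-\delta}$. The usual scaling $w=1/h$ lies exactly on the borderline, and there the conclusion fails, as we show first.

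## 2 Two counterexamples

**Proposition 2.1.** *If $f(x)=x$, $w>0$ and $\Lambda=\{0,w,\dots,(n-1)w\}$, then*

$$
E_\Lambda(f)\ge\frac{\pi}{2w}e^{-2\pi^2n/w}.
$$

Take $w=n$, and note that $E_2(f)=0$ by (1.2). Then (1.3) fails for $A>1$ if diameters up to $n^2$ are admitted.

*Proof.* Given an admissible quotient $P/Q$, put $r(t)=w(P/Q)(t/w)$ and $\rho(t)=t-r(t)$ on $[0,w]$. For smooth $g$, let $K_g$ be the operator on $L^2[0,w]$ with kernel

$$
\frac{g(t)-g(s)}{2\sinh((t-s)/2)}=e^{(t+s)/2}\,\frac{g(t)-g(s)}{e^t-e^s}.
$$

Since $r$ is a rational function of $e^t$ of degree at most $n-1$, the operator $K_r$ has rank at most $n-1$. Hence $K_r\phi=0$ for some unit vector $\phi$ in the span of $\sin(j\pi t/w)$, $1\le j\le n$. Extended by zero, it satisfies $\|\phi'\|_2\le\pi n/w$.

Principal value convolution with $1/(2\sinh(t/2))$ has multiplier $-i\pi\tanh\pi\xi$. The operator $K_\rho$ is its commutator with multiplication by $\rho$, so $\|K_\rho\|\le2\pi\max|\rho|$.

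The operator $K_r+K_\rho$ is convolution with $t/(2\sinh(t/2))$, whose multiplier is $\pi^2\cosh^{-2}\pi\xi\ge\pi^2e^{-2\pi|\xi|}$. Plancherel's theorem and Jensen's inequality give

$$
2\pi\max|\rho|\ge\langle (K_r+K_\rho)\phi,\phi\rangle\ge\pi^2e^{-2\pi\|\phi'\|_2}\ge\pi^2e^{-2\pi^2n/w}.
$$

Finally, $\max|\rho|=w\|f-P/Q\|$. □

The last term in (1.3) cannot be omitted either.

**Proposition 2.2.** *Let $f_a(x)=\tanh(a(x-\frac12))$. Then $E_2(f_a)=0$, whereas $E_\Lambda(f_a)\to1$ as $a\to\infty$ for every fixed $\Lambda$.*

*Proof.* The first assertion and the bound $E_\Lambda(f_a)\le1$ are clear. Suppose that $\|f_a-P_a/Q_a\|\le\theta<1$ along a sequence $a\to\infty$. Normalize $\|Q_a\|=1$, so that $\|P_a\|\le2$, and pass to limits $P,Q\in V(\Lambda)$.

Then $Q\not\equiv0$ and $|P-\operatorname{sgn}(x-\frac12)Q|\le\theta Q$ on $[0,1]$. The meromorphic function $P/Q$ is bounded for real $x$ near $\frac12$, hence continuous there. But it is at least $1-\theta$ on the right and at most $\theta-1$ on the left, a contradiction. □

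## 3 Approximation rate of networks with optimized weights

An exponential sum with $m$ terms may have arbitrarily many zeros in a given horizontal strip. Their real parts, however, occupy few places.

**Lemma 3.1.** *Let $u(z)=\sum_{k=1}^mc_ke^{\lambda_kz}\not\equiv0$, with real $\lambda_k$, and let $h>0$. The real parts of the zeros of $u$ in $|\operatorname{Im}z|\le h$ can be covered by $Cm$ intervals of length $h$.*

*Proof.* By scaling, let $h=1$. Put $U=\log|u|$. If the line $\operatorname{Im}z=y$ contains no zero, then

$$
\int_{\mathbb R}|U_y(x+iy)|\,dx\le\pi(m-1). \tag{3.1}
$$

This is the classical bound on the variation of the argument (cf. [16]). Indeed, $|U_y|=|\partial_x\arg u|$, so the integral equals

$$
\int_0^\pi\sharp\{x:\operatorname{Im}(e^{-i\theta}u(x+iy))=0\}\,d\theta .
$$

For all but at most one $\theta$, the function in braces is a nonzero real exponential sum with at most $m$ terms. It therefore has at most $m-1$ real zeros.

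Fix a smooth $\psi\ge0$, supported in $|z|<\frac12$, with $\psi(0)=1$. Suppose that $u(z_0)=0$ and $|\operatorname{Im}z_0-y|\le r$. Let $B$ be the open disc of radius $2r$ centered at $z_0'=\operatorname{Re}z_0+iy$. Counting zeros with multiplicity, put

$$
\Phi(t):=\sum_{u(\zeta)=0}\psi\Big(\frac{\zeta-z_0-it}{r}\Big)
=\frac1{2\pi r^2}\iint U(z+it)\,(\Delta\psi)\Big(\frac{z-z_0}{r}\Big)\,dA(z).
$$

Then $\Phi(0)\ge1$. For $t$ between $0$ and $y-\operatorname{Im}z_0$, we have $|\Phi'(t)|\le Cr^{-2}\iint_B|U_y|$. So, with an absolute $c>0$, either

$$
\iint_B|U_y|\ge cr, \tag{3.2}
$$

or $\Phi(y-\operatorname{Im}z_0)>0$. In the second case there is a zero $z_1$ with $|z_1-z_0'|<r/2$. We can then repeat the argument with $z_1$ and $r/2$, and the new disc lies in $B$.

Now fix a zero $z_0$ with $|\operatorname{Im}z_0|\le1$. For each $y\in[-1,1]$, start this process with $r=2$. If it never stops, the zeros it produces converge to a zero with imaginary part $y$. This happens for only countably many $y$. Every other $y$ yields a disc satisfying (3.2), centered at height $y$ and contained in the rectangle

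$$
|\operatorname{Re}(z-z_0)|\le4,\qquad|\operatorname{Im}z|\le5.
$$

Apply Vitali's covering lemma to the projections of these discs on the imaginary axis. It selects disjoint discs with $\sum r\ge1/10$. Hence the integral of $|U_y|$ over the rectangle is at least $c/10$.

By (3.1), the integral over the whole strip $|\operatorname{Im}z|\le5$ is at most $10\pi m$. Thus at most $Cm$ zeros in $|\operatorname{Im}z|\le1$ can have real parts pairwise more than $8$ apart. The lemma follows. □

The quantities $E_\Lambda$, $E_m$, $R_k$ and $\omega$ are homogeneous in $f$, and they do not change when a constant is added to $f$. In Theorems 3.1 and 4.1 we may therefore assume that

$$
f(0)=0,\qquad\|f\|=\tfrac13. \tag{3.3}
$$

For integers $m\ge1$ and $d\ge2$, write

$$
\varepsilon=2^{-d},\qquad\eta=E_m(f)+\omega(f,\varepsilon).
$$

Then (3.3) gives $\eta\le1$ and $\varepsilon\le3\omega(f,\varepsilon)$.

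**Lemma 3.2.** *Assume (3.3). There is a partition of $[0,1]$ into $N\le Cmd$ closed intervals with the following property. If a closed interval $J\subset[0,1]$ meets $k$ of them, then there are real polynomials $p,q$ of degree at most $2dk$ such that*

$$
q\ge1\quad\text{and}\quad|p-fq|\le(\eta+C\varepsilon)q\quad\text{on }J, \tag{3.4}
$$

$$
\sum_{j\ge0}\big(|p^{(j)}(x)|+|q^{(j)}(x)|\big)\le e^{C_0d^2k},\qquad x\in[0,1]. \tag{3.5}
$$

*Here $C_0\ge2$ is an absolute constant.*

*Proof.* Choose a quotient $G=P/Q$ with $m$ weights such that $\|f-G\|\le E_m(f)+\varepsilon$. Then $\|G\|\le1$.

Call a dyadic interval $I$, with center $c_I$ and length $h_I$, *bad* if one of $Q$, $P-2Q$, $P+2Q$ vanishes somewhere in $|z-c_I|<4h_I$. By Lemma 3.1, there are at most $Cm$ bad intervals of each length. Starting from $[0,1]$, bisect every bad interval of length greater than $\varepsilon$. This gives a partition into $N\le\min(Cmd,1/\varepsilon)$ intervals.

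Let $I$ be a member of the partition that is not bad. In $|z-c_I|<4h_I$, the function $G$ is holomorphic and omits the values $\pm2$, and $|G(c_I)|\le1$. By Schottky's theorem, $|G|\le C$ in $|z-c_I|\le2h_I$. Let $p_I$ be the Taylor polynomial of $G$ of degree $d$ at $c_I$.

If $I$ is bad, then $h_I=\varepsilon$, and we put $p_I=f(c_I)$. In both cases,

$$
|f(x)-p_I(x)|\le\eta+C\varepsilon\qquad(x\in[0,1],\ |x-c_I|\le h_I),
$$

$$
|p_I(z)|\le C\max(1,|z-c_I|/h_I)^d\qquad(z\in\mathbb C).
$$

We join these pieces by a rational partition of unity, a standard device (cf. [5, 13]). Put

$$
t_I=\frac{2(x-c_I)}{h_I},\qquad\psi_I=\frac1{1+t_I^{2d}}.
$$

Where $|t_I|>2$, we have $\psi_I|f-p_I|\le C2^{-d}|t_I|^{-d}\le C\varepsilon^2$. Hence, on all of $[0,1]$,

$$
\psi_I|f-p_I|\le(\eta+C\varepsilon)\psi_I+C\varepsilon^2. \tag{3.6}
$$

With sums and products over the $k$ intervals meeting $J$, define

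$$
W=\prod(1+t_I^{2d}),\qquad q=W\sum\psi_I,\qquad p=W\sum\psi_Ip_I.
$$

These are polynomials of degree at most $2dk$, and $q\ge1$. On $J$ we have $\sum\psi_I\ge\frac12$. Since $k\le1/\varepsilon$, summing (3.6) gives (3.4).

Each of $p,q$ is a sum of $k$ products of at most $k$ factors, and each factor is bounded by $e^{Cd^2}$ in $|z|\le2$. Also, $j!\le e^{Cd^2k}$ for $j\le2dk$, because $k\le2^d$. Cauchy's estimates now give (3.5). □

**Theorem 3.1.** *Let $f\in C[0,1]$, $m\ge1$ and $d\ge2$. For $k\ge Cmd^2$,*

$$
R_k(f)\le E_m(f)+C\omega(f,2^{-d}).
$$

*Proof.* Apply Lemma 3.2 with $J=[0,1]$. The quotient $p/q$ has degree at most $2dN\le Cmd^2$, and $\|f-p/q\|\le\eta+C\varepsilon$. □

## 4 Approximation rate of networks with fixed weights

A group of nearby weights can imitate polynomials on a short interval.

**Lemma 4.1.** *Let $D\ge1$, let $\Gamma\subset[0,D]$ have $M$ elements, and let $p$ be a real polynomial with $\sum_j|p^{(j)}(c)|\le e^M$ at a real point $c$. There is $\tilde p\in V(\Gamma)$ such that*

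$$
|p(x)-\tilde p(x)|\le e^{-M+16D|x-c|},\qquad x\in\mathbb R.
$$

*Proof.* Put $u=x-c$. Let $H(\zeta,x)$ be the Lagrange interpolant of $\zeta\mapsto e^{\zeta u}$ at the points of $\Gamma$. For $|\zeta|\le D$, the Hermite–Genocchi formula gives

$$
|e^{\zeta u}-H(\zeta,x)|\le\frac{(2D|u|)^M}{M!}e^{D|u|}\le e^{-2M+16D|u|}.
$$

Here we used $y^M/M!\le\exp(e^2y-2M)$ and $2e^2+1<16$.

By Cauchy's estimate, $u^j$ differs from $\partial_\zeta^jH(0,x)\in V(\Gamma)$ by at most $j!\,e^{-2M+16D|u|}$. Make this substitution in the Taylor expansion of $p$ at $c$. □

**Theorem 4.1.** *Let $0<\delta<1$ and $A\ge1$. There is $n_0=n_0(\delta,A)$ with the following property. If $n\ge n_0$, $\sharp\Lambda=n$, $\operatorname{diam}\Lambda\le n^{2-\delta}$ and $1\le m\le n^{1-\delta}$, then for every $f\in C[0,1]$,*

$$
E_\Lambda(f)\le E_m(f)+C\omega(f,n^{-A}).
$$

*Proof.* Assume (3.3), and apply Lemma 3.2 with $d=\lceil A\log_2n\rceil$. Then $\varepsilon\le n^{-A}\le1/n$ and $N=O(n^{1-\delta}\log n)$. The constants in $O(\cdot)$, and the meaning of "large $n$", depend only on $\delta$ and $A$. Translating $\Lambda$ does not change the quotients, so let $\min\Lambda=0$.

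We shall cut $[0,1]$ into cells and give each cell its own group of weights. The size of a cell will depend on both $f$ and $\Lambda$.

*Step 1. A regular subset of $\Lambda$.* Put

$$
T=\lceil n^{\delta/3}\rceil,\qquad L=\lceil6/\delta\rceil,\qquad D_j=n^{1-\delta/2}T^j\quad(0\le j\le L).
$$

Call the intervals $[iD_j,(i+1)D_j)$, $i\in\mathbb Z$, the *boxes of level $j$*. A single box of level $L$ contains $\Lambda$.

We use a familiar pigeonhole argument. For $j=0,1,\dots,L$ in turn, classify the nonempty boxes of level $j$ by the dyadic range of the number of remaining weights they contain. Keep only the class that contains the most weights. Each stage deletes whole boxes, so it does not change the counts in surviving boxes of lower levels.

We obtain a set $\Lambda'\subset\Lambda$ with

$$
n':=\sharp\Lambda'\ge n(1+\log_2n)^{-L},
$$

and integers $M_j$ such that each nonempty box of level $j$ contains at least $M_j$ and fewer than $2M_j$ points of $\Lambda'$. In particular, $M_{j-1}\le2M_j$. With $\ell_j=M_j/(64D_j)$, we have

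$$
M_j\le2TM_{j-1},\qquad\ell_{j-1}\le2T\ell_j. \tag{4.1}
$$

Each level has at most $n^{1-\delta/2}+1$ nonempty boxes, and $M_L>n'/2$. So, for large $n$,

$$
M_j\ge C_0d^2\quad(0\le j\le L),\qquad M_L\ge C_0d^2N. \tag{4.2}
$$

*Step 2. The cells.* For $c\in[0,1)$, let $k_j(c)$ be the number of intervals of the partition in Lemma 3.2 that meet $[c-\ell_j,c+2\ell_j]$. Let $j(c)$ be the least $j$ such that

$$
M_j\ge C_0d^2k_j(c). \tag{4.3}
$$

It exists by (4.2). Put $c_1=0$, $j_i=j(c_i)$ and $c_{i+1}=c_i+\ell_{j_i}$, and stop when $c_{i+1}\ge1$. The cells are $J_i=[c_i,c_{i+1}]\cap[0,1]$, and $j_i$ is the level of $J_i$.

If $\ell_0\ge1$, then $M_0\ge64D_0\ge C_0d^2N$ for large $n$, and there is only one cell. Otherwise, we claim that

$$
\sum_iM_{j_i}=O(n^{1-\delta/3}\log^3n). \tag{4.4}
$$

There are at most $2/\ell_0$ cells of level $0$. They contribute at most $128D_0$ to the sum.

Consider a cell of level $j\ge1$ with left endpoint $c$. Condition (4.3) fails at level $j-1$, so $k_{j-1}(c)\ge2$ by (4.2). Let $\nu(c)$ be the number of interior breakpoints of the partition in $[c-\ell_{j-1},c+2\ell_{j-1}]$. Then $\nu(c)\ge k_{j-1}(c)-1\ge k_{j-1}(c)/2$, and therefore

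$$
M_j\le2TM_{j-1}\le4TC_0d^2\nu(c).
$$

The left endpoints of cells of level $j$ are at least $\ell_j$ apart. By (4.1), each breakpoint is counted for at most $7T$ such cells. Thus the cells of positive level contribute at most $28LC_0T^2d^2N$. This proves (4.4).

*Step 3. Assigning the weights.* We choose nonempty boxes $[a_i,a_i+D_{j_i})$, of level $j_i$, such that

$$
a_{i+1}-a_i\ge128(D_{j_i}+D_{j_{i+1}}). \tag{4.5}
$$

If there is only one cell, any nonempty box of its level will do. Otherwise, for large $n$, (4.4) allows us to take disjoint consecutive blocks from the ordered set $\Lambda'$, the $i$th having $520M_{j_i}+1$ elements.

An interval of length $129D_j$ meets at most $130$ boxes of level $j$, so it contains fewer than $260M_j$ points of $\Lambda'$. Hence the middle element of the $i$th block is more than $129D_{j_i}$ away from both ends of that block. The boxes of level $j_i$ containing these middle elements satisfy (4.5). In particular, there are at most $n$ cells.

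*Step 4. Local approximation.* Fix $i$, and write $M,D,\ell$ for $M_{j_i},D_{j_i},\ell_{j_i}$. Let $p_i,q_i$ be the polynomials of Lemma 3.2 for

$$
J_i^*=[c_i-\ell,c_i+2\ell]\cap[0,1].
$$

Take $M$ weights from the $i$th box, and subtract $a_i$ from each to form $\Gamma_i\subset[0,D]$. By (3.5) and (4.3), Lemma 4.1 applies at $c_i$. It gives $\tilde p_i,\tilde q_i\in V(\Gamma_i)$.

On $J_i^*$, the errors in Lemma 4.1 are at most $e^{-M+32D\ell}=e^{-M/2}\le\varepsilon$. Hence (3.4) yields

$$
\tilde q_i\ge\tfrac34,\qquad|\tilde p_i-f\tilde q_i|\le(\eta+C\varepsilon)\tilde q_i\qquad\text{on }J_i^*. \tag{4.6}
$$

For $x\in[0,1]\setminus J_i^*$, put $y=\operatorname{dist}(x,J_i)\ge\ell$. Then $|x-c_i|\le2y$ and $M\le64Dy$, so

$$
|\tilde p_i(x)|+|\tilde q_i(x)|\le e^M+2e^{32Dy}\le3e^{64Dy}. \tag{4.7}
$$

*Step 5. Joining the cells.* Let $g_i=e^{a_ix+b_i}$, with the $b_i$ chosen so that $g_i(c_{i+1})=g_{i+1}(c_{i+1})$. Put $g=\max_ig_i$. Since the $a_i$ increase, $g=g_i$ on $J_i$. Comparing $g_i$ with $g_{i\pm1}$ and using (4.5), we get

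$$
g_i(x)\le g(x)\exp\big(-128D_{j_i}\operatorname{dist}(x,J_i)\big),\qquad x\in[0,1].
$$

Together with (4.7), this gives

$$
g_i(|\tilde p_i|+|\tilde q_i|)\le3e^{-M_{j_i}}g\le3\varepsilon^2g\qquad\text{on }[0,1]\setminus J_i^*. \tag{4.8}
$$

The functions $P=\sum_ig_i\tilde p_i$ and $Q=\sum_ig_i\tilde q_i$ belong to $V(\Lambda)$. Fix $x\in[0,1]$, and let $S$ be the sum of $g_i(x)\tilde q_i(x)$ over those $i$ with $x\in J_i^*$. By (4.6), $S\ge\frac34g(x)$. By (4.8), the other indices contribute at most $3n\varepsilon^2g(x)\le4\varepsilon S$. Therefore

$$
Q(x)\ge(1-4\varepsilon)S>0,\qquad|P(x)-f(x)Q(x)|\le(\eta+C\varepsilon)S.
$$

Since $\eta\le1$, it follows that $\|f-P/Q\|\le\eta+C\varepsilon\le E_m(f)+C\omega(f,n^{-A})$. □

We now remove the restriction on the diameter. By Proposition 2.1, no order above one can then be guaranteed. Two more lemmas are needed.

The integral formula in the first is the known Gelfand–Tsetlin representation (see [7]). Related correlation inequalities for Schur functions are proved in [4].

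**Lemma 4.2.** *Let $\lambda_1<\dots<\lambda_N$. Then*

$$
\det[e^{\lambda_it_j}]=F(t_1,\dots,t_N)\prod_{i<j}(t_j-t_i),
$$

*where $F$ is smooth, positive and symmetric, and $\partial_i\partial_j\log F\le0$ for $i\ne j$.*

*Proof.* Let $\mathcal P$ be the polytope of triangular arrays $(\mu_i^{(k)})_{1\le i\le k\le N}$ satisfying

$$
\mu_i^{(N)}=\lambda_i,\qquad\mu_i^{(k+1)}\le\mu_i^{(k)}\le\mu_{i+1}^{(k+1)}.
$$

Put $S_k=\sum_i\mu_i^{(k)}$ and $S_0=0$. In the determinant, factor $e^{\lambda_it_N}$ out of row $i$, subtract consecutive rows, and write the differences as integrals. Induction on $N$ gives the identity, with

$$
F(t)=\int_{\mathcal P}\exp\Big(\sum_kt_k(S_k-S_{k-1})\Big)\,d\mu.
$$

The identity shows that $F$ is symmetric. For the probability density proportional to the integrand, $S_N$ is constant, and so

$$
\partial_1\partial_N\log F=-\operatorname{Cov}(S_1,S_{N-1}).
$$

The FKG inequality [6] states that increasing functions on a finite distributive lattice have nonnegative covariance for any positive weight $v$ with $v(a\vee b)v(a\wedge b)\ge v(a)v(b)$. The points of a fine cubic grid in $\mathcal P$ form such a lattice under coordinatewise maximum and minimum. Our weight satisfies the condition with equality. Letting the mesh tend to zero gives $\operatorname{Cov}(S_1,S_{N-1})\ge0$. Symmetry gives the other pairs $i\ne j$. □

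Next we construct an analogue in $V(\Lambda)$ of Shepard's partition of unity [13].

**Lemma 4.3.** *Let $0=s_0<\dots<s_m=1$, and let $I_k=[s_{k-1},s_k]$ have midpoint $x_k$ and length $h_k$. Suppose that $\sharp\Lambda\ge4m-3$. There are nonnegative $B_k\in V(\Lambda)$, with positive sum on $[0,1]$, such that $l_k=B_k/\sum_iB_i$ has the following properties for $x\in I_j$:*

(i) *$l_k(x)/h_k$ is nonincreasing in $k$ for $k>j$, and nondecreasing in $k$ for $k<j$;*

(ii) *$\sum_kl_k(x)|x-x_k|\le2h_j$.*

*Proof.* Apply Lemma 4.2 to $N=4m-3$ of the weights. Let $z^{(k)}$ list each $x_i$, $i\ne k$, four times. Put

$$
F_k(x)=\beta_kF(z^{(k)},x),\qquad B_k(x)=h_kF_k(x)\prod_{i\ne k}(x-x_i)^4,
$$

with $\beta_k>0$ chosen so that $F_k(s_k)=F_{k+1}(s_k)$. The determinant identity, with a passage to the limit for repeated points, shows that $B_k\in V(\Lambda)$. Also $B_j>0$ on $I_j$.

The list $z^{(k+1)}$ arises from $z^{(k)}$ by lowering four entries. By Lemma 4.2, $F_{k+1}/F_k$ is nondecreasing. Hence, on $I_j$,

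$$
F_1\le\dots\le F_j\ge\dots\ge F_m.
$$

This implies (i). With $d_k=|x-x_k|$, it also gives $l_k\le B_k/B_j\le h_j^3h_k/(16d_k^4)$ for $k\ne j$.

Consider the nodes on one side of $x$ with $d_k>h_j$. For the nearest one, $h_k\le2d_k$, so $h_kd_k^{-3}\le2h_j^{-2}$. For the others, convexity gives $\sum h_kd_k^{-3}\le\int_{h_j}^\infty s^{-3}ds$. Thus the nodes with $d_k>h_j$ contribute at most $5h_j/16$ to the sum in (ii). The remaining nodes contribute at most $h_j$. □

**Theorem 4.2.** *For every set $\Lambda$ of $n$ real weights and every $f\in C[0,1]$,*

$$
E_\Lambda(f)\le\frac Cn\sum_{k=0}^{n-1}R_k(f).
$$

*Proof.* Following an idea of DeVore [5], we choose the partition by means of a maximal function, here one of the type in [3]. For $g\in C^1[0,1]$, put

$$
g^*(x)=\sup_{x\in J\subset[0,1]}\frac1{|J|^2}\int_J|g(s)-g(x)|\,ds,
$$

where $J$ runs over intervals. Then $|g'|\le2g^*$. We first show that

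$$
E_\Lambda(g)\le Cn^{-1}\|g^*\|_1. \tag{4.9}
$$

We may assume that $g$ is not constant. Let $m=\lceil n/4\rceil$, and choose the partition in Lemma 4.3 so that $\int_{I_k}g^*=\tau:=\|g^*\|_1/m$ for every $k$. The oscillation of $g$ on each $I_k$ is at most $2\tau$.

Fix $x\in I_j$ and $k>j$. Put $J=[s_j,s_k]$ and $b=\min(|J|,h_j)$. Some $u\in[s_j-b,s_j]$ has $g^*(u)\le\tau/b$, and then $\int_J|g-g(u)|\le4\tau|J|^2/b$. It follows that

$$
\sum_{i=j+1}^kh_i|g(x_i)-g(x)|\le8\tau|J|+\frac{4\tau|J|^2}{h_j}
\le8\tau\sum_{i=j+1}^kh_i\Big(1+\frac{|x_i-x|}{h_j}\Big).
$$

This holds for every $k>j$. By Lemma 4.3(i) and Abel summation, the inequality between the outer sums remains true with the factors $h_i$ replaced by $l_i(x)$. The same argument applies to $i<j$, and the term $i=j$ is immediate. By Lemma 4.3(ii),

$$
\Big|g(x)-\sum_ig(x_i)l_i(x)\Big|\le24\tau.
$$

This proves (4.9).

Next, let $r$ be a real rational function of degree at most $k$, without poles in $[0,1]$. We claim that

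$$
\|r^*\|_1\le Ck\|r\|. \tag{4.10}
$$

Let $\|r\|=1$. The function $v=(r-i)/(r+i)$ is a unimodular constant times a product of at most $k$ factors $(x-z_j)/(x-\bar z_j)$, with $z_j$ nonreal. Put $\theta_j(x)=|2\operatorname{Im}z_j|^{1/2}/|x-z_j|$, so that $\int_{\mathbb R}\theta_j^2=2\pi$. For $s,x\in[0,1]$,

$$
|r(s)-r(x)|\le|v(s)-v(x)|\le|s-x|\sum_j\theta_j(s)\theta_j(x).
$$

Thus $r^*\le\sum_j\theta_j\,\mathcal M\theta_j$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. Its boundedness on $L^2$ gives (4.10).

Finally, let $2^K\le n<2^{K+1}$. Let $r_i$ be a best rational approximant to $f$ of degree at most $2^i-1$, with error $e_i$. Then $r_0$ is constant, and $r_{i+1}-r_i$ has degree at most $3\cdot2^i$ and norm at most $2e_i$. The map $g\mapsto g^*$ is subadditive, so (4.9) and (4.10) give

$$
E_\Lambda(f)\le e_K+\frac Cn\sum_{i<K}2^ie_i\le\frac Cn\sum_{k=0}^{n-1}R_k(f).
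$$

The last step uses the monotonicity of $R_k(f)$. □

For a bounded sequence $a_n\ge0$, write $\operatorname{ord}a_n=\sup\{a\ge0:a_n=O(n^{-a})\}\in[0,\infty]$.

**Corollary 4.1.** *Let $f$ satisfy a Hölder condition with some exponent $\beta>0$, and put $\alpha=\operatorname{ord}R_n(f)$. Let $\Lambda_n$ be any sets with $\sharp\Lambda_n=n$. Then*

(i) *$\operatorname{ord}E_n(f)=\alpha$;*

(ii) *$\min(1,\alpha)\le\operatorname{ord}E_{\Lambda_n}(f)\le\alpha$;*

(iii) *$\operatorname{ord}E_{\Lambda_n}(f)=\alpha$ if $\operatorname{diam}\Lambda_n=O(n^\gamma)$ for some $\gamma<2$.*

*Assertion (iii) is false for $\gamma=2$.*

*Proof.* By (1.2), $\operatorname{ord}E_n(f)\ge\alpha$. Conversely, suppose that $E_m(f)=O(m^{-a})$ with $a>0$. Theorem 3.1 with $d=\lceil(a/\beta)\log_2m\rceil$ gives $R_n(f)=O(n^{-a}\log^{2a}n)$. This proves (i).

Part (ii) follows from (i), the inequality $E_n(f)\le E_{\Lambda_n}(f)$, and Theorem 4.2.

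For (iii), let $0<a<\alpha$ and $0<\delta<\min(1,2-\gamma)$. Theorem 4.1 with $m=\lfloor n^{1-\delta}\rfloor$ and $A\ge\max(1,a/\beta)$ gives $E_{\Lambda_n}(f)=O(n^{-(1-\delta)a})$. Let $\delta\to0$ and $a\to\alpha$.

The last assertion follows from Proposition 2.1 with $w=n$. □

For example, Newman's theorem [11] gives $\alpha=\infty$ for $f(x)=|x-\frac12|$. Every sequence of weight sets as in (iii) therefore approximates this function faster than any power of $1/n$.

**Remark 4.1.** The exponent $2$ in the bound on the diameter is sharp. We do not know whether the condition $m\le n^{1-\delta}$ in Theorem 4.1 can be relaxed to $m\le cn$. Our constructions use denominators that depend on $f$, and their coefficients may be very large. Estimates with bounded coefficients, and the comparison of fixed and optimized weights in several variables, are not treated here.
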